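\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\nop}{\mathit{nop}}
\newcommand{\lbd}{\mathit{lbd}}
\newcommand{\steps}{\mathit{steps}}
\newcommand{\blind}{\mathit{blind}}

\title{Beneficial Local Descent with Finite Neighbourhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wallace (2024) compared local descent with blind search in a model where the cost distribution of a neighbour depends only on the current cost. He assumed a locality property (Full NSC), cost probabilities that fall towards the optimum, and an average neighbourhood weight above a threshold. He proved that descent then reaches a target cost in no more expected steps than blind search, provided that neighbourhoods are infinite, so that there are no local optima. In the same model we prove a threshold theorem for every neighbourhood size, with failed descents and restarts counted. Wallace's own threshold can fail at every finite size. We show that it remains valid when the probability of getting stuck at each cost is at most the relative fall in cost probability there. For infinite neighbourhoods our threshold is never higher than his, can be lower by an unbounded factor, and is within a factor $4$ of the best possible for every increasing shape of the cost probabilities. On his MAX-2-SAT class, from starting costs up to $16$, seven neighbours suffice. Under a different condition on the weights, descent with restarts is at least as likely as blind search to reach the target within any given budget, whatever the neighbourhood size.
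\end{abstract}

\section{Introduction}
\subsection{Local descent and local optima}
Local descent evaluates neighbours of its current point and moves to the first one that is better. Blind search evaluates independent, uniformly random points. A descent can build on its earlier progress, but it can also stop at a local optimum, and then its work is lost. This paper asks when descent reaches a target cost sooner than blind search, once the lost work is counted.

We use the model of Wallace \cite{W24}. A random point has cost $i$ with probability $p(i)$, and each neighbour evaluated from a point of cost $j$ independently has cost $i$ with probability $pn(j,i)$. \emph{Local blind descent} alternates blind search with descent, and abandons a descent when $n$ successive neighbours fail to improve. All our results concern this model. They make no claim about an individual landscape in which points of equal cost behave differently.

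Theorem 7 of \cite{W24} concerns a starting cost $k$ and a target cost $t<k$. In notation recalled in section~\ref{sec:props}, its assumptions are
\begin{equation}\label{eq:wallace}
\text{Full NSC}(k),\qquad k\le k_{mod},\qquad \bar r(k,t)\ge p^<(t+1)/p(t).
\end{equation}
They say that neighbours have similar costs, that $p$ is increasing up to $k$, and that the average neighbourhood weight is large enough. The conclusion is that, for $n=\infty$, descent from cost $k$ takes no more expected steps than blind search. With $n=\infty$ no descent ever fails. We strengthen this theorem in two ways and add a further guarantee.

First, we admit every neighbourhood size. We show that the whole effect of a finite $n$ is to replace $p(j)$ by the probability that a random point has cost $j$ \emph{and} descends to the target. Theorem~\ref{thm:main} gives a threshold for $\bar r(k,t)$ in terms of these probabilities, assuming Full NSC$(k)$ and $t\le k_{mod}$. In particular (theorem~\ref{thm:explicit}), the assumptions \eqref{eq:wallace} suffice whenever the probability $\nop(j,n)$ of getting stuck at cost $j$ satisfies
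\[
\nop(j,n)\le 1-p(j-1)/p(j)\qquad(t<j<k).
\]
For $n=\infty$ this is automatic. Where $p$ falls steeply, it allows most points to be local optima. Some additional condition is unavoidable, because \eqref{eq:wallace} alone is insufficient for every finite $n$ (theorem~\ref{thm:sharp}).

Second, we lower the threshold. For $n=\infty$ and $k\le k_{mod}$, ours is at most the one in \eqref{eq:wallace}, and the ratio between them can be arbitrarily large. It is within a factor $4$ of the least valid threshold, whatever the proportions $p(0):\dots:p(k)$.

Finally, we compare the two searches on a fixed budget. Under Full NSC$(k)$ and a different weight condition, which does not involve $n$, local blind descent is at least as likely as blind search to succeed within any number of steps (theorem~\ref{thm:budget}).

\subsection{Structure of the paper}
Section~\ref{sec:related} reviews earlier work and section~\ref{sec:props} sets out the model. Section~\ref{sec:steps} contains the theorems on the expected number of steps, and section~\ref{sec:sat} applies them to a satisfiability class. Section~\ref{sec:budget} treats fixed budgets. The lemmas are proved in the appendix.

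\section{Related Work}\label{sec:related}
\subsection{Locality}
Wallace and Aleti \cite{WA20} proposed similar fitness of neighbours as the reason why neighbourhood search works. Wallace \cite{W21} developed the idea for an abstraction of descent that has no local optima, and \cite{W24} added finite neighbourhoods and blind restarts. The sufficient condition given there for finite $n$ is that a \emph{single} step from cost $k$ be at least as likely to hit the target as a blind step. This cannot hold if $k-t$ exceeds the largest cost difference between neighbours. In that case \cite{W24} offers the theorem for $n=\infty$, and numerical results for finite $n$. We know of no later strengthening.

\subsection{Local descent}
Hesitant adaptive search \cite{BW98} is an earlier model of a search that either improves or stays at its current cost. The fitness level method bounds the running time of such searches by the waiting times at successive levels. It has been refined using transition probabilities \cite{S13}, visit probabilities \cite{DK21} and drift \cite{HZ23}. In these analyses the cost never rises, whereas a restart discards the current point. Other recent work bounds the time to reach a \emph{local} optimum on structured landscapes \cite{K26}, or compares ways of scanning one neighbourhood \cite{LL26}.

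\subsection{Restarts}
Several ingredients of our proofs are known. The ratio of expected run length to success probability is the standard measure for a restarted algorithm \cite{LSZ93}. Weighting transitions by the probability of eventual success is the idea of Doob's $h$-transform \cite{LP17}. The first bound in lemma~\ref{lem:bounds} adapts the induction in the Fixed Count Steps lemma of \cite{W24}. Lemma~\ref{lem:tail} uses the comparison argument for stochastically monotone chains \cite{D68}, and comparing running times by stochastic domination is advocated in \cite{D18}.

\section{Properties needed for local descent to be beneficial}\label{sec:props}
Costs are non-negative integers in a finite range, to be minimised, with optimum $0$. We fix $t<k$ and assume $p(i)>0$ for $0\le i\le k$. The words increasing and decreasing are meant weakly. A step is the evaluation of one point.

\subsection{Definitions}
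We keep the symbols of \cite{W24} and add the abbreviations $P$ and $d$.
\begin{itemize}
\item $p^<(j)=\sum_{i<j}p(i)$ and $pn^<(j)=\sum_{i<j}pn(j,i)$. Costs outside the range have probability $0$.
\item $P=p^<(t+1)$ is the probability that a blind step hits the target, that is, finds cost at most $t$. Blind search takes $\blind(t)=1/P$ expected steps.
\item $d=k-t$ is the distance to the target.
\item $k_{mod}$ is the largest cost such that $p$ is increasing on $0\ldots k_{mod}$.
\item $n\in\{1,2,\dots\}\cup\{\infty\}$ is the neighbourhood size, and $\nop(j,n)=(1-pn^<(j))^n$.
\end{itemize}

\subsection{Neighbourhood weight}
\begin{definition}[\cite{W24}]
For $1\le\delta\le j\le k$, the weight and the average weight are
\[
r(j,\delta)=\frac{pn(j,j-\delta)+pn(j,j+\delta)}{p(j-\delta)+p(j+\delta)},
\qquad
\bar r(k,t)=\frac1d\sum_{\delta=1}^d r(k,\delta).
\]
Full NSC$(k)$ holds if, throughout this range, $pn(j,j-\delta)\ge r(j,\delta)p(j-\delta)$ and $r(j,\delta)$ is decreasing in each argument.
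\end{definition}
NSC stands for Neighbours' Similar Cost. Write $\rho(\delta)=r(k,\delta)$. Then Full NSC$(k)$ implies
\begin{equation}\label{eq:W}
\rho\text{ is decreasing},\qquad pn(j,j-\delta)\ge\rho(\delta)\,p(j-\delta)\quad(t<j\le k,\ 1\le\delta\le j).
\end{equation}
This is the only consequence of Full NSC$(k)$ used in theorems~\ref{thm:main} and~\ref{thm:explicit}. They therefore also hold for any non-negative $\rho$ satisfying \eqref{eq:W}, with $\bar r(k,t)$ read as $\sum_{\delta=1}^d\rho(\delta)/d$.

We assume throughout that $pn^<(j)>0$ for $t<j\le k$. This follows from the hypotheses of each theorem.

\subsection{Local blind descent}
A \emph{descent} evaluates neighbours and moves to the first that improves. It succeeds on reaching cost at most $t$, and fails after $n$ successive neighbours without improvement. On each visit to a cost $j>t$ its expected number of steps is
\[
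m(j)=\sum_{a=0}^{n-1}(1-pn^<(j))^a=\frac{1-\nop(j,n)}{pn^<(j)}.
\]
It then moves to a given cost $i<j$ with probability $m(j)\,pn(j,i)$.

Let $\sigma(j)$ be the success probability of a descent from cost $j$, and $\ell(j)$ its expected length. For $j\le t$ we have $\sigma(j)=1$ and $\ell(j)=0$. For $t<j\le k$,
\begin{equation}\label{eq:rec}
\sigma(j)=m(j)\sum_{i<j}pn(j,i)\sigma(i),\qquad
\ell(j)=m(j)\Big(1+\sum_{i<j}pn(j,i)\ell(i)\Big).
\end{equation}
By induction $\sigma(j)>0$.

Local blind descent with starting cost $s\in t\ldots k$ searches blindly for a point of cost at most $s$, descends from it, and starts afresh if the descent fails. Its expected number of steps is $\lbd(s,t,n)$. If it begins with a descent from cost $j$, the expected number is $\steps(j,s,t,n)$. Both are finite, and\footnote{The recursion printed in \cite{W24} charges $n\cdot\nop+(1-\nop)\cdot\mathit{imp}$ for a visit, where $\mathit{imp}=m-n\cdot\nop$. This is at most the exact charge $m$, and equals it for $n=\infty$. Our upper bounds therefore hold for that recursion too. Our equalities and counterexamples use the exact charge.}
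\begin{equation}\label{eq:lbd}
\begin{split}
\steps(j,s,t,n)&=\ell(j)+(1-\sigma(j))\,\lbd(s,t,n),\\
\lbd(s,t,n)&=\frac{1+\sum_{j\le s}p(j)\,\steps(j,s,t,n)}{p^<(s+1)}.
\end{split}
\end{equation}

\begin{definition}
Local blind descent is fully beneficial if, for all $j,s\in t\ldots k$,
\[
\steps(j,s,t,n)\le\blind(t)\qquad\text{and}\qquad\lbd(s,t,n)\le\blind(t).
\]
\end{definition}
The first inequality, with $j=k$ and $n=\infty$, is the conclusion of Wallace's theorem. The second is his definition of beneficial.

\section{Expected number of steps}\label{sec:steps}
\subsection{Definitions and Lemmas}
\begin{definition}
The basin probability of cost $j$ is $b(j)=p(j)\sigma(j)$. The number of steps per success from cost $j$ is $\tau(j)=\ell(j)/\sigma(j)$.
\end{definition}
Both depend on $n$. We have $b(j)=p(j)$ if $j\le t$ or if $n=\infty$. The first lemma reduces finite neighbourhoods to infinite ones.

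\begin{lemma}[Reduction]\label{lem:red}
For $t<j\le k$ and $t\le s\le k$,
\begin{gather}
\sum_{i<j}pn(j,i)\,\sigma(i)\,\big(\tau(j)-\tau(i)\big)=1,\label{eq:key}\\
\lbd(s,t,n)=\frac{1+\sum_{i=t+1}^s b(i)\tau(i)}{P+\sum_{i=t+1}^s b(i)}.\label{eq:ratio}
\end{gather}
Local blind descent is fully beneficial if and only if $\tau(j)\le1/P$ for all $j\le k$.
\end{lemma}
Equation \eqref{eq:key} is the recursion for the expected length of a descent that \emph{never fails}, and moves from $j$ to $i$ with probability $pn(j,i)\sigma(i)$ per step. By \eqref{eq:W} this probability is at least $\rho(j-i)b(i)$. So the weights are as before, and $b$ has taken the place of $p$.

The basin probabilities need not be increasing, even if $p$ is. We therefore need bounds that hold for arbitrary $b$ above the target. Define
\begin{equation}\label{eq:XY}
\beta=\min_{t\le j<k}b(j),\qquad
X=\Big(\sum_{i=0}^{d-1}p(t-i)\Big)^{-1},\qquad
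Y=\frac1d\sum_{j=t}^{k-1}\frac1{b(j)}.
\end{equation}
Here $X$ measures the difficulty of jumping into the target. The quantity $Y$, the reciprocal of the harmonic mean of $b$, measures the difficulty of getting there one level at a time.

\begin{lemma}[Steps per success]\label{lem:bounds}
Assuming \eqref{eq:W} and $\bar r(k,t)>0$, it follows that for all $j\le k$
\begin{equation}\label{eq:b1}
\tau(j)\le\frac1{\beta\,\bar r(k,t)}.
\end{equation}
If also $t\le k_{mod}$, then
\begin{equation}\label{eq:b2}
\tau(j)\le\frac{(\sqrt X+\sqrt Y)^2}{\bar r(k,t)}.
\end{equation}
\end{lemma}

Any positive lower bounds on $b$ can be substituted in these estimates. The next lemma obtains such bounds from the statistics of a single move.

\begin{definition}
Write $i^*=\max(i,t)$. For $t<j\le k$ the thinning factor is
\[
\gamma(j)=\sum_{i<j}\frac{pn(j,i)}{pn^<(j)}\cdot\frac{p(j)}{p(i^*)}.
\]
\end{definition}
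This is the mean factor by which an improving move from $j$ reduces the cost probability, counting every target cost as $t$. If $k\le k_{mod}$, then
\begin{equation}\label{eq:gamma}
\gamma(j)\ge p(j)/p(j-1)\ge1.
\end{equation}

\begin{lemma}[Basin growth]\label{lem:basin}
For $t<j\le k$,
\[
b(j)\ge(1-\nop(j,n))\,\gamma(j)\,\min\{b(i^*): i<j,\ pn(j,i)>0\}.
\]
\end{lemma}

\subsection{Proofs that local blind descent is beneficial}
\begin{theorem}[Beneficial descent for any neighbourhood size]\label{thm:main}
Let $n$ be finite or infinite, and let $\beta,X,Y$ be given by \eqref{eq:XY}. Assuming:
\begin{align*}
&\bar r(k,t)\ge P\cdot\min\big\{1/\beta,\ (\sqrt X+\sqrt Y)^2\big\}\\
&t\le k_{mod}\\
&\text{Full NSC}(k)
\end{align*}
it follows that local blind descent is fully beneficial.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:bounds} gives $\tau(j)\le1/P$ for all $j\le k$. Now apply lemma~\ref{lem:red}.
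\end{proof}

If $n=\infty$ and $k\le k_{mod}$, then $\beta=p(t)$, and the first term of the minimum gives Wallace's theorem. The second term can be much smaller. Take $n=\infty$ and $t=d=N^3$, with $p(i)$ proportional to $(1+1/N)^i$ on $0\ldots k$. Summing the geometric series gives, as $N\to\infty$,
\[
P/p(t)\sim N,\qquad PX\to1,\qquad PY\le(N+1)^2/N^3\to0.
\]
Thus \eqref{eq:wallace} asks for an average weight of about $N$, while theorem~\ref{thm:main} asks for $1+o(1)$.

The next theorem can be applied without calculating any basin probabilities.

\begin{theorem}[Beneficial descent under the original threshold]\label{thm:explicit}
Assuming \eqref{eq:wallace} and
\begin{equation}\label{eq:thin}
(1-\nop(j,n))\,\gamma(j)\ge1\qquad(t<j<k),
\end{equation}
it follows that local blind descent is fully beneficial. Condition \eqref{eq:thin} holds in particular if
\begin{equation}\label{eq:simple}
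\nop(j,n)\le1-p(j-1)/p(j)\qquad(t<j<k).
\end{equation}
\end{theorem}
\begin{proof}
By lemma~\ref{lem:basin} and induction, $b(j)\ge b(t)=p(t)$ for $t\le j<k$. Hence $\beta=p(t)$ and theorem~\ref{thm:main} applies. The last statement follows from \eqref{eq:gamma}.
\end{proof}

When the cost probabilities fall geometrically, the size needed can be independent of the distance to the target.

\begin{theorem}[Neighbourhoods of constant size]\label{thm:const}
Let $0<\lambda<1$ and $\eta>0$. Assuming:
\begin{align*}
&p(j-1)\le\lambda\,p(j)&&(1\le j\le k)\\
&pn^<(j)\ge\eta\,p(j-1)/p(j)&&(t<j\le k)\\
&1/(\eta(1-\lambda))\le n<\infty
\end{align*}
it follows that \eqref{eq:thin} holds. If also no move lowers the cost by more than $L$, then
\[
\lbd(k,t,n)\le\frac{1+nd}{(1-\lambda)\,\alpha^{d/L}}\,\blind(t),
\qquad\text{where }\alpha=\frac{n\eta}{1+n\eta\lambda}\ge1.
\]
\end{theorem}
\begin{proof}
Fix $t<j\le k$ and put $x=p(j-1)/p(j)$. Since $(1-q)^n\le1/(1+nq)$ for $0\le q\le1$, we have $1-\nop(j,n)\ge n\eta x/(1+n\eta x)$. By \eqref{eq:gamma},
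\[
(1-\nop(j,n))\,\gamma(j)\ge\frac{n\eta}{1+n\eta x}\ge\alpha,
\]
and $\alpha\ge1$ because $n\eta(1-\lambda)\ge1$. This proves \eqref{eq:thin}.

If moves are bounded by $L$, lemma~\ref{lem:basin} gives $b(j)\ge\alpha^{(j-t)/L}p(t)$ by induction. Also $p(t)\ge(1-\lambda)P$. Take $s=k$ in \eqref{eq:ratio}. The denominator is at least $b(k)\ge\alpha^{d/L}(1-\lambda)P$. The numerator is $1+\sum_i p(i)\ell(i)\le1+nd$, because a descent spends at most $n$ steps on each of at most $d$ levels.
\end{proof}
For fixed $\lambda,\eta,L$ and fixed $n>1/(\eta(1-\lambda))$, the saving is thus exponential in $d$. The constant $\eta$ has a simple meaning when the neighbour relation is symmetric and all points have equally many neighbours, as for flips and 2-opt. Then $p(j)pn(j,j-1)=p(j-1)pn(j-1,j)$. So $\eta$ can be any lower bound on the probabilities $pn(j-1,j)$ of \emph{worsening} by one.

\subsection{How far the conditions can be weakened}
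\begin{theorem}[Limits on the conditions]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] Let $n=\infty$. Prescribe any positive increasing proportions $p(0):\dots:p(k)$; these determine $PX$ and $PY$. For every $0<v<P\max(X,Y)$ there is an instance of the model with these proportions, Full NSC$(k)$ and $\bar r(k,t)=v$, in which $\steps(k,k,t,\infty)>\blind(t)$.
\item[(b)] For every finite $n$ there is an instance satisfying \eqref{eq:wallace} in which $\lbd(k,t,n)>\blind(t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given increasing proportions, a weight $w>0$ and a bound $1\le L\le d$, construct an instance as follows. Put $p(i)=p(k)$ for $k<i\le2k$. Choose the scale so that $\sum_{i\le2k}p(i)\le\min(1,1/w)$, and give the remaining probability to cost $2k+1$. For $j\le k$ put $pn(j,i)=w\,p(i)$ when $1\le|i-j|\le L$, and give the remaining probability to $i=j$. Then $r(j,\delta)$ equals $w$ for $\delta\le L$ and $0$ otherwise, and Full NSC$(k)$ holds.

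Suppose $L=1$. Then $\bar r(k,t)=w/d$, and \eqref{eq:key} reads $w\,b(j-1)(\tau(j)-\tau(j-1))=1$. So for every $n$,
\begin{equation}\label{eq:unit}
\tau(j)=\frac1w\sum_{i=t}^{j-1}\frac1{b(i)},\qquad\tau(k)=\frac{Y}{\bar r(k,t)}.
\end{equation}
Suppose $L=d$. Then $\bar r(k,t)=w$, and each step of a descent hits the target with probability at most $w/X$. Hence $\sigma(k)\le\ell(k)w/X$, that is, $\tau(k)\ge X/\bar r(k,t)$.

For (a), take $(L,w)=(1,dv)$ if $Y\ge X$, and $(L,w)=(d,v)$ otherwise. Then $\steps(k,k,t,\infty)=\tau(k)\ge\max(X,Y)/v>1/P$.

For (b), take $t=0$, $k=2$, $L=1$ and $w=2$. Then $\bar r(2,0)=1$ and \eqref{eq:wallace} holds. Let $p(0)=p(1)=\varepsilon\le1/16$ and $p(2)=1/8$, and write $z=1-(1-2\varepsilon)^n$. We have $b(1)=\varepsilon z$ and $b(2)=z^2/8$. By \eqref{eq:unit}, $P\tau(1)=1/2$ and $P\tau(2)=(1+1/z)/2$. By \eqref{eq:ratio}, $\lbd(2,0,n)-\blind(0)$ has the sign of
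\[
\sum_{j=1}^2b(j)(P\tau(j)-1)=\frac z{16}\big((1-2\varepsilon)^n-8\varepsilon\big).
\]
This is positive for small $\varepsilon$.
\end{proof}
Since $(\sqrt X+\sqrt Y)^2\le4\max(X,Y)$, part (a) shows that the threshold of theorem~\ref{thm:main} is within a factor $4$ of optimal when $n=\infty$ and $k\le k_{mod}$. The factor tends to $1$ as $X/Y$ tends to $0$ or $\infty$.

The construction also shows that \eqref{eq:simple} is tight. Keep $t=0$, $k=2$, $L=1$ and $w=2$, with any increasing proportions. By \eqref{eq:unit} and lemma~\ref{lem:red}, local blind descent is fully beneficial exactly when $b(1)\ge p(0)$. This is precisely condition \eqref{eq:simple}.

\section{Calculating a sufficient neighbourhood size for a problem class}\label{sec:sat}
The MAX-2-SAT class of \cite{W24} has $50$ variables and $100$ clauses, with four occurrences of each variable. In the model given there, the cost is binomial with parameters $100$ and $1/4$. A flip touches four clauses, drawn without replacement. It repairs those that are false, and breaks each true one independently with probability $1/3$.

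Here the infinite neighbourhood is a poor approximation. We have $pn^<(1)=8/675$, so with the actual size $n=50$ a descent at cost $1$ gets stuck with probability about $0.55$. We show that, for $k=16$, local blind descent is nevertheless fully beneficial for \emph{every $n\ge7$ and every target $t<16$}.

Put $x_j=p(j-1)/p(j)=3j/(101-j)$. Count only the flips that repair one clause and break none. For $1\le j\le16$ this gives
\[
\frac{pn(j,j-1)}{x_j}\ge\frac{32}{81}\cdot\frac{(101-j)(100-j)(99-j)(98-j)}{100\cdot99\cdot98\cdot97}>\frac15,
\]
since the middle expression is decreasing in $j$ and exceeds $0.203$ at $j=16$. Also $p(j)\le p(16)<0.0105$. Hence $pn(j,j-1)\ge19\,p(j-1)$, and \eqref{eq:W} holds with $\rho(1)=19$ and $\rho(\delta)=0$ for $\delta>1$.

The $x_j$ are increasing, so $P/p(t)\le1/(1-x_t)=(101-t)/(101-4t)$. The average weight $19/(16-t)$ is at least this large, because $303+41t-t^2\ge0$ for $0\le t\le15$. Moreover $k\le k_{mod}=25$.

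It remains to check \eqref{eq:simple}. For $j\le15$ we have $x_j<0.53$. The convex function $(1-x/5)^7-(1-x)$ is zero at $x=0$ and negative at $x=0.53$, since $0.894^7<0.46$. Therefore $\nop(j,n)\le(1-x_j/5)^7\le1-x_j$ for $n\ge7$, and theorem~\ref{thm:explicit} applies with this $\rho$.

\section{Probability of reaching the target}\label{sec:budget}
A bound on the expected number of steps does not say which search is more likely to succeed on a limited budget. For that comparison we use the weights at all levels up to $k$.

\subsection{Definitions and properties}
For $t\le j<l\le k$ put
\[
h_j(l)=\sum_{i=0}^j r(l,l-i)\,p(i),\qquad
\Phi(j)=\frac{\sum_{l=j+1}^kp(l)\,h_j(l)}{\sum_{l=j+1}^kp(l)},\qquad
\varphi=\min_{t\le j<k}\Phi(j).
\]
Choose a random point with cost in $j+1\ldots k$ and evaluate one neighbour. Under Full NSC$(k)$, that neighbour has cost at most $j$ with probability at least $\Phi(j)$. In particular $\varphi\le1$. Let $\pi$ be the distribution $p$ conditioned on $t+1\ldots k$.

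\begin{lemma}[Geometric tail]\label{lem:tail}
Assuming Full NSC$(k)$ and $n=\infty$, a descent whose initial cost has distribution $\pi$ takes more than $a$ steps with probability at most $(1-\varphi)^a$, for every integer $a\ge0$.
\end{lemma}

\subsection{A guarantee for every size and every budget}
\begin{theorem}\label{thm:budget}
Assuming:
\begin{align*}
&\varphi\ge dP\\
&\text{Full NSC}(k)
\end{align*}
it follows that, for every $n$ and every integer $a\ge0$, local blind descent with starting cost $k$ reaches the target within $a$ steps with probability at least $1-(1-P)^a$, the probability for blind search. For $n=\infty$ the first assumption can be weakened to $\varphi\ge P$.
\end{theorem}
\begin{proof}
Let $F(a)$ be the probability that local blind descent misses the target in its first $a$ steps. Let $G(a)$ be the same probability when it begins with a descent from $\pi$. Then $F(0)=1$, and conditioning on the first blind step gives
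\[
F(a+1)=\big(1-p^<(k+1)\big)F(a)+\big(p^<(k+1)-P\big)G(a).
\]
Suppose that $F(a')\le(1-P)^{a'}$ for all $a'\le a$. To complete the induction it suffices to prove $G(a)\le(1-P)^a$.

A descent cannot fail before it has made $n$ steps. For its first $n$ steps it therefore behaves as a descent with infinite neighbourhoods. If $a\le n$, lemma~\ref{lem:tail} gives $G(a)\le(1-\varphi)^a\le(1-P)^a$. This uses only $\varphi\ge P$, and settles the case $n=\infty$.

Let $a>n$. By lemma~\ref{lem:tail} and Bernoulli's inequality, the first $n$ steps miss the target with probability at most
\[
(1-\varphi)^n\le(1-dP)^n\le(1-P)^{nd}.
\]
If $a\le nd$ this already proves the claim. If $a>nd$, the first descent ends after some number $D\le nd$ of steps. To miss the target, this descent must fail, which has probability at most $(1-P)^{nd}$. The fresh search that follows must then miss as well, which has conditional probability $F(a-D)\le(1-P)^{a-nd}$. Multiplying gives $G(a)\le(1-P)^a$.
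\end{proof}
Summing over $a$ gives $\lbd(k,t,n)\le\blind(t)$, even for $n=1$. By theorem~\ref{thm:sharp}(b), the condition $\varphi\ge dP$ therefore does not follow from \eqref{eq:wallace}.

It can be read as a requirement that the starting cost be good enough. Suppose $k\le k_{mod}$ and $p(j)r(j,1)\ge\kappa$ for $t<j\le k$. Keeping only the term $l=j+1$, $i=j$ in $\Phi(j)$ gives $\varphi\ge\kappa\,p(t)/p^<(k+1)$. So the condition holds whenever $p^<(k+1)\le\kappa\,p(t)/(dP)$.

\section{Conclusion}
In Wallace's model, the benefit of local descent does not depend on the absence of local optima. A finite neighbourhood acts as an infinite one in which cost probabilities are replaced by basin probabilities. This yields a weight threshold for every neighbourhood size. The original threshold survives when the thinning of the search space compensates for the descents that get stuck. For infinite neighbourhoods and increasing cost probabilities, the least valid threshold is now known to within a factor $4$. Its exact value remains open.

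\appendix
\section{Proof of Lemmas}
\subsection{Proof of lemma~\ref{lem:red} (Reduction)}
\begin{proof}
Divide the second equation of \eqref{eq:rec} by the first. The factor $m(j)$ cancels, and since $\ell(i)=\sigma(i)\tau(i)$ we obtain
\[
\tau(j)\sum_{i<j}pn(j,i)\sigma(i)=1+\sum_{i<j}pn(j,i)\sigma(i)\tau(i).
\]
This is \eqref{eq:key}. Substituting the first equation of \eqref{eq:lbd} in the second gives
\[
\lbd(s,t,n)\sum_{i\le s}p(i)\sigma(i)=1+\sum_{i\le s}p(i)\ell(i).
\]
This is \eqref{eq:ratio}, because $p(i)\ell(i)=b(i)\tau(i)$.

Suppose $\tau(j)\le1/P$ for all $j\le k$, and write $B=\sum_{i=t+1}^sb(i)$. Then $\lbd(s,t,n)\le(1+B/P)/(P+B)=1/P$. Consequently
\[
\steps(j,s,t,n)=\sigma(j)\tau(j)+(1-\sigma(j))\,\lbd(s,t,n)\le1/P.
\]
For the converse take $s=t$, so that $\lbd(t,t,n)=1/P$. As $\sigma(j)>0$, the inequality $\steps(j,t,t,n)\le1/P$ forces $\tau(j)\le1/P$.
\end{proof}

\subsection{Proof of lemma~\ref{lem:bounds} (Steps per success)}
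\begin{proof}
Write $R(a)=\sum_{\delta=1}^a\rho(\delta)$ and $\bar r=R(d)/d$. Since $\bar r>0$, we have $R(a)>0$ for $a\ge1$. The function $\tau$ need not be increasing, so we work with its running maximum
\[
M(a)=\max_{i\le t+a}\tau(i)\qquad(0\le a\le d).
\]
We have $M(0)=0$ and must bound $M(d)$.

Call $a$ a \emph{record} if $M(a)>M(a-1)$. In particular $1$ is a record. At a record, $\tau(t+a)=M(a)$ and all terms of \eqref{eq:key} for $j=t+a$ are non-negative. We may therefore apply \eqref{eq:W} to each term, which gives
\begin{equation}\label{eq:record}
1\ge\big(M(a)-M(a-1)\big)\sum_{\delta=1}^{a-1}\rho(\delta)\,b(t+a-\delta)
+M(a)\sum_{\delta=a}^{t+a}\rho(\delta)\,p(t+a-\delta).
\end{equation}

\emph{Proof of \eqref{eq:b1}.} We show by induction that $M(a)R(a)\le a/\beta$. This is trivial for $a=0$. If $a$ is a record, keep only $\delta=a$ in the second sum of \eqref{eq:record}, and recall that $p(t)=b(t)\ge\beta$. We get
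\[
1/\beta\ge\big(M(a)-M(a-1)\big)R(a-1)+M(a)\rho(a)=M(a)R(a)-M(a-1)R(a-1),
\]
and the claim follows. If $a$ is not a record, then $a\ge2$ and
\[
M(a)=M(a-1)\le\frac{a-1}{\beta R(a-1)}\le\frac a{\beta R(a)},
\]
because the averages $R(a)/a$ are decreasing. The case $a=d$ is \eqref{eq:b1}.

\emph{Proof of \eqref{eq:b2}.} Fix $0<u<1$, and let $c\in1\ldots d$ be least with $R(c)\ge uR(d)$. We use long moves for the $c$ levels nearest the target, and short moves for the others.

Let $a$ be the last record with $a\le c$, so that $M(c)=M(a)$. Since $p$ vanishes at negative costs, \eqref{eq:record} gives
\[
1\ge M(c)\sum_{\delta=a}^d\rho(\delta)\,p(t+a-\delta).
\]
The sum has $N=d-a+1\le d$ terms. Both factors are decreasing in $\delta$, the second because $t\le k_{mod}$. By Chebyshev's sum inequality the sum is at least
\[
\big(R(d)-R(a-1)\big)\cdot\frac1N\sum_{i=0}^{N-1}p(t-i)\ \ge\ (1-u)R(d)\cdot\frac1{dX}.
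\]
Here we used $R(a-1)<uR(d)$, and the fact that the averages of the decreasing sequence $p(t),p(t-1),\dots$ are decreasing. Hence
\begin{equation}\label{eq:near}
M(c)\le\frac X{(1-u)\bar r}.
\end{equation}

Now let $c<a\le d$. If $a$ is a record, keep only the terms $\delta\le c$ in the first sum of \eqref{eq:record}. With the Cauchy--Schwarz inequality this gives
\[
M(a)-M(a-1)\le\frac1{\sum_{\delta=1}^c\rho(\delta)\,b(t+a-\delta)}
\le\frac1{R(c)^2}\sum_{\delta=1}^c\frac{\rho(\delta)}{b(t+a-\delta)}.
\]
If $a$ is not a record, the left side is zero and the inequality still holds. Sum over $a$. For each fixed $\delta$, the costs $t+a-\delta$ are distinct members of $t+1\ldots k-1$. Therefore
\begin{equation}\label{eq:far}
M(d)-M(c)\le\frac{dY}{R(c)}\le\frac Y{u\bar r}.
\end{equation}
Adding \eqref{eq:near} and \eqref{eq:far}, with $u=\sqrt Y/(\sqrt X+\sqrt Y)$, gives \eqref{eq:b2}.
\end{proof}

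\subsection{Proof of lemma~\ref{lem:basin} (Basin growth)}
\begin{proof}
For every $i<j$ we have $\sigma(i)=\sigma(i^*)=b(i^*)/p(i^*)$. Multiplying the first equation of \eqref{eq:rec} by $p(j)$ therefore gives
\[
b(j)=(1-\nop(j,n))\sum_{i<j}\frac{pn(j,i)}{pn^<(j)}\cdot\frac{p(j)}{p(i^*)}\cdot b(i^*).
\]
In each non-zero term, replace $b(i^*)$ by the stated minimum.
\end{proof}

\subsection{Proof of lemma~\ref{lem:tail} (Geometric tail)}
\begin{proof}
Let $Z_a$ be the current cost after $a$ steps, held fixed once it is at most $t$. We show by induction on $a$ that
\begin{equation}\label{eq:tails}
\Pr(Z_a>j)\le(1-\varphi)^a\Pr(Z_0>j)\qquad\text{for all }t\le j<k.
\end{equation}
The case $a=0$ is trivial, and the case $j=t$ is the lemma.

Fix $j$. Put $f(l)=0$ for $l\le j$, and $f(l)=1-h_j(l)$ for $j<l\le k$. Full NSC$(k)$ gives $h_j(l)\le\sum_{i\le j}pn(l,i)\le1$. Thus $f\ge0$ and $\Pr(Z_{a+1}>j\mid Z_a=l)\le f(l)$.

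For $i\le j<l<k$, Full NSC$(k)$ also gives
\[
r(l+1,l+1-i)\le r(l+1,l-i)\le r(l,l-i).
\]
So $h_j$ is decreasing and $f$ is increasing. Hence $f$ is a non-negative linear combination of the indicator functions of $l>i$, for $j\le i<k$. Applying \eqref{eq:tails} to each of these,
\begin{align*}
\Pr(Z_{a+1}>j)\le\mathbb E f(Z_a)&\le(1-\varphi)^a\,\mathbb E f(Z_0)\\
&=(1-\varphi)^a\,(1-\Phi(j))\Pr(Z_0>j).
\end{align*}
Since $\Phi(j)\ge\varphi$, this completes the induction.
\end{proof}

\end{document}
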